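# Identifiable but Slow to Adapt: Sharp Source Thresholds and Minimax Exponents for Latent Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under latent covariate shift (LCS), a latent content variable has a domain-dependent distribution and produces the label through an invariant mechanism. Liu et al. (2025) showed that $2\ell+1$ domains identify the content in a model with $\ell$ latent coordinates, and inferred that the mechanism carries over to an unlabeled target. Their observations are noisy, however, so each domain sees the mechanism through a different blur. We ask how many labels and how many sources the transfer takes.

For Gaussian latents and Gaussian noise, the answer depends on the complex geometry of the mixing map. Suppose that $d$ content coordinates pass through a nondegenerate polynomial bijection of degree $k\ge3$. Then the least number of sources that generically permits a polynomial learning rate is exactly $k^d+d$. With fewer than $k^d$ sources, however chosen, almost no target can be learned at a polynomial rate. For affine mixing with diagonal content posteriors, we find the exact minimax exponent for any number of sources. With scalar content, it is the smallest probability that a planar Brownian motion, started in a disc attached to the target, hits a disc attached to a source before leaving a half-plane.

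## 1 Introduction

In multi-source domain adaptation (MSDA), a learner has labeled pairs $(x,y)$ from source domains $u=1,\dots,M$ and unlabeled inputs from a target domain $\mathcal T$. It must estimate $p_{\mathcal T}(y\mid x)$, which is possible only if the domains share something.

Liu et al. (2025) place the shared part in latent space. In their LCS model, the input is a noisy mixture of content and style. Both change across domains, while the law of the label given the content stays fixed. They prove that the content is block-identifiable. They then argue that one can learn the label mechanism in the sources and reuse it in the target.

We examine this last step. Even if the latent model is known, the content of an individual input is uncertain. A source reveals only averages of the mechanism under its own posteriors, and prediction requires averages under the target's posteriors. Recovering the mechanism in between is a Gaussian deconvolution problem, with logarithmic rates (Fan and Truong, 1993). *When can the target predictor be learned at a polynomial rate, and at which one?*

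We obtain two answers.

1. **Nonlinear mixing has a sharp source threshold.** For nondegenerate polynomial content mixing of degree $k\geq 3$ in dimension $d$, the generic threshold is $k^d+d$ (Propositions 4.1 and 4.2). For a scalar mixing map that is entire but not polynomial, no finite number of sources suffices. The lower bounds hold at every positive noise level, even if the learner is given the entire unlabeled model.

2. **Affine mixing has an exact exponent.** When the content posteriors are diagonal, the minimax risk with $N$ labels per source is $N^{-\theta+o(1)}$. Here $\theta$ is the minimum of a plurisubharmonic measure over a polydisc (Proposition 4.3). It does not depend on the latent means, and it can be below one even when the density ratio is bounded.

Identification thus takes a number of domains linear in the latent dimension, while adaptation at a polynomial rate can take exponentially many.

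## 2 Related Work

**Identifiability for domain adaptation.** The $2\ell+1$ condition of Liu et al. (2025) builds on Khemakhem et al. (2020). Kong et al. (2022) and Li et al. (2023) also use a number of domains linear in a latent dimension. Ng et al. (2026) study adaptation through the latent parents, children and spouses of the label. Alabdulmohsin et al. (2023) and Rahiminasab et al. (2026) treat latent shift with proxies. These identification theorems concern what the population distributions determine. We grant identification and study the remaining statistical cost.

**Rates under covariate shift.** Hanneke and Kpotufe (2019) quantify transfer by comparing source and target excess risks. Sharp regression rates appear in Ma et al. (2023), Zamolodtchikov (2026) and, for several sources, Xu et al. (2026). These regression results assume that $p_u(y\mid x)$, or its mean, is invariant. This fails under noisy LCS.

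**Prediction with measurement error.** The closest statistical work we know is Carroll et al. (2009), on prediction when training and future covariates have different error laws. Here the error law is fixed and the latent law changes. We know of no earlier source threshold or exact exponent for this problem.

**Tools.** The reduction to a modulus of continuity follows Donoho and Liu (1991). Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) combine this reduction with duality and complex analysis in other inverse problems. Our entropy bound is of the kind proved by Ghosal and van der Vaart (2001). The count "rank plus dimension" is familiar from Forster's (1964) bound on the generators of a module. We need a quantitative version in which the generators are Gaussian densities.

## 3 The Latent Causal Model and the Adaptation Risk

We use the model of Liu et al. (2025) with Gaussian priors, as in their implementation. Their content variable is an invertible function of the content noise. We absorb this function and the style mechanism into the mixing map, and write $z\in\mathbb R^d$ and $s\in\mathbb R^{\ell-d}$ for the content and style noises. In domain $u$,

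$$
z\sim p_u=\mathcal N(\mu_u,\operatorname{diag}v_u),\qquad
x=\mathbf F(z,s)+\boldsymbol\varepsilon,\qquad
P(y=1\mid z,s,x,u)=\phi(z).
\tag{1}
$$

The style $s$ is a nondegenerate Gaussian whose law may depend on $u$. The variables $z,s,\boldsymbol\varepsilon$ are independent, and $\mathbf F$ is a measurable bijection of $\mathbb R^\ell$. The noise is isotropic Gaussian. Rescaling $x$ makes it standard, with density $\kappa$. The label is binary, and $\phi:\mathbb R^d\to[0,1]$ is any measurable function.

The learner knows everything except $\phi$ and receives $N$ independent labeled pairs from each source. Let $\pi_u$ be the density of $x$ in domain $u$. For bounded $\psi$, put

$$
A_u\psi(x)=E_u[\psi(z)\mid x],\qquad
\|\psi\|_u^2=\int|A_u\psi|^2\pi_u,\qquad
\|\psi\|_{\mathcal S}=\max_{u\le M}\|\psi\|_u .
$$

The minimax excess squared loss in the target is

$$
R_N=\inf_{\hat m}\sup_\phi\ E\int(\hat m-A_{\mathcal T}\phi)^2\,\pi_{\mathcal T}.
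$$

Section 5 shows that it is governed by the modulus

$$
\Omega(\delta)=\sup\{\|\psi\|_{\mathcal T}:\ \psi\text{ real},\ |\psi|\le1,\ \|\psi\|_{\mathcal S}\le\delta\}.
$$

In particular, for $\mathbf F$ of polynomial growth, $R_N\to0$ with any source, and $R_N=N^{-1+o(1)}$ if the target equals a source. The slow rates below therefore come from the shift itself.

## 4 Adaptability Analysis

Sections 4.1 and 4.2 use the following assumptions.

- **(i)** $\mathbf F(z,s)=(F(z),F_s(s))$, where the bijection $F$ of $\mathbb R^d$ extends to an entire map of $\mathbb C^d$. The style may be absent.
- **(ii)** $F$ is a polynomial map of degree $k\ge3$, and its top homogeneous part $F_k$ has no zero in $\mathbb C^d\setminus\{0\}$.

Under (i), the posterior factorizes over content and style, as the encoder of Liu et al. presumes. The nondegeneracy in (ii) is generic among polynomial maps of degree $k$. It implies that a generic point of $\mathbb C^d$ has $k^d$ preimages. The phrase "almost every" refers to Lebesgue measure on content means and variances.

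### 4.1 Too Few Sources: No Polynomial Rate

**Proposition 4.1.** *Assume (i). In each of the following cases, $R_N=N^{-o(1)}$ for almost every target.*

- *(a) The sources are arbitrary, and some point of $\mathbb C^d$ has more than $M$ preimages under $F$. This covers $M<k^d$ under (ii). It covers every $M$ if $d=1$ and $F$ is not a polynomial.*
- *(b) The sources are arbitrary, (ii) holds, $d=1$ and $M=k$.*
- *(c) Assumption (ii) holds, $M<k^d+d$, and the source parameters lie in a certain nonempty open set.*

*The same lower bound holds for estimating the single number $P_{\mathcal T}(y=1)$.*

**Proof sketch.** By duality, a polynomial rate lets us approximate $p_{\mathcal T}$ by sums $\sum_u p_u\cdot(g_u\circ F)$ with entire $g_u$. The approximation is fast enough to persist at complex points. On a complex fiber of $F$, each $g_u\circ F$ is constant. The restriction of $p_{\mathcal T}$ to that fiber must therefore lie in the span of the source densities. See Appendix A.2.

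**Intuition.** Gaussian noise limits the learner to analytic test functions of $F(z)$. These cannot separate two complex points with the same image, even though $F$ is injective on real points. Only differences between the source densities can separate them.

### 4.2 Enough Sources: The Matching Result

**Proposition 4.2.** *Assume (i) and (ii), and let $M\ge k^d+d$. For all source variances and almost all source means, the following holds. For every target there is $\theta>0$ such that $R_N=O(N^{-\theta})$.*

By Proposition 4.1(c), no smaller $M$ has this property.

**Remark.** Suppose that content and style are entangled, and the full map $\mathbf F$ satisfies (ii) in dimension $\ell$. Then $k^\ell+\ell$ generic sources with diagonal covariances suffice for targets with diagonal covariance. This follows by treating all latent coordinates as content.

**Proof sketch.** We show that generic source densities span the functions on every complex fiber, with a quantitative bound at infinity. Hörmander's division theorem then gives entire importance weights $c_u$ of slow growth such that

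$$
p_{\mathcal T}(z)=\sum_{u\le M}c_u(F(z))\,p_u(z).
\tag{2}
$$

These weights can be deconvolved at polynomial cost. See Appendix A.3.

**Intuition.** An obstruction consists of a fiber, which has $d$ complex parameters, and a linear relation on it, which has $k^d-1$. Each source imposes one equation. So $k^d+d$ sources are the first to overdetermine the system.

### 4.3 Affine Mixing: The Exact Exponent

Let $\mathbf F$ now be affine, with content and style possibly entangled. The posterior of $z$ is Gaussian, and its covariance does not depend on $x$. Assume that this covariance is diagonal in every domain, which is automatic for $d=1$. Write it as $\operatorname{diag}(v_u-r_u)$. Then $r_{u,i}\in(0,v_{u,i})$ is the variance of $z_i$ explained by $x$.

Let $\mathbb H=\{\tau\in\mathbb C:\operatorname{Re}\tau>0\}$, and attach to each domain the polydisc

$$
\mathbb D_u=\{\tau\in\mathbb C^d:\ |\tau_i-v_{u,i}|<r_{u,i}\text{ for all }i\}\subset\mathbb H^d .
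$$

The relative extremal function of $E=\bigcup_{u\le M}\mathbb D_u$ is

$$
U(\tau)=\sup\{V(\tau):\ V\text{ plurisubharmonic on }\mathbb H^d,\ V\le0,\ V\le-1\text{ on }E\}.
$$

**Proposition 4.3.** *In this setting,*

$$
R_N=N^{-\theta+o(1)},\qquad \theta=\inf_{\tau\in\mathbb D_{\mathcal T}}\bigl(-U(\tau)\bigr)\in(0,1].
$$

*(a) For one source, put $m_i=(v_{1,i}^2-r_{1,i}^2)^{1/2}$ and $\varrho_i(\tau)=|\tau-m_i|/|\tau+m_i|$. Then*

$$
\theta=\min\left\{1,\ \min_{i,\pm}\frac{\log\varrho_i(v_{\mathcal T,i}\pm r_{\mathcal T,i})}{\log\varrho_i(v_{1,i}+r_{1,i})}\right\}.
\tag{3}
$$

*(b) For $d=1$, $-U(\tau)$ is the probability that Brownian motion from $\tau$ hits $\overline E$ before the imaginary axis. Moreover, $\theta=1$ exactly when the closed source discs cover the target disc.*

**Proof sketch.** Average $\psi$ against Gaussians with complex variance $\tau$. This gives a holomorphic function on $\mathbb H^d$, and $\|\psi\|_u$ essentially measures its size on $\mathbb D_u$. Adaptation becomes analytic continuation from $E$ to $\mathbb D_{\mathcal T}$. Hermite functions convert nearly extremal holomorphic functions back into label mechanisms. See Appendix A.4.

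**Intuition.** The left endpoint $v-r$ of a disc is the posterior variance, which limits the detail a domain resolves. The right endpoint $v+r$ limits how far into the tails it sees. A target is costly if it exceeds the sources in either respect.

## 5 Learning the Invariant Mechanism for MSDA

One estimator attains all our upper bounds. It fits a common mechanism $\hat\phi$ by minimizing

$$
\sum_{u\le M}\sum_{j\le N}\bigl(y_{uj}-A_u\phi(x_{uj})\bigr)^2
$$

over a finite net of mechanisms, constructed in Appendix A.1. It then predicts with $A_{\mathcal T}\hat\phi$. The fit does not depend on the target.

**Proposition 5.1.** *In model (1), $R_N\ge c\,\Omega(N^{-1/2})^2$. If $\mathbf F$ has polynomial growth, the worst-case risk of this estimator tends to zero and is at most $(\log N)^C\,\Omega(N^{-1/2})^2$ for large $N$.*

## 6 Worked Examples

### 6.1 Nonlinear Mixing

Take $F(z)=z+\epsilon(z_1^3,\dots,z_d^3)$ with any $\epsilon>0$, and let $d=10$ and $\ell=20$. Then 41 generic domains meet the identifiability condition of Liu et al. A polynomial rate for a typical target requires at least 59,049 sources, and 59,059 generic sources suffice.

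For scalar content with $F(z)=z+z^3$, three sources fail for almost every target, while four generic sources work for all targets. For $F(z)=z+\frac12\sin z$, every finite set of sources fails for almost every target.

### 6.2 Affine Mixing

Let $x=z+\boldsymbol\varepsilon$ in one dimension, with source variance $1$ and target variance $1/2$. The latent and observed density ratios are bounded, yet (3) gives $\theta\approx0.616$.

Next let $x=(z/3,\ z+s)+\boldsymbol\varepsilon$. Give two sources and the target the (content, style) variances $(3,4/5)$, $(5,44)$ and $(4,173/7)$. Their discs have (center, radius) equal to $(3,2)$, $(5,2)$ and $(4,3/2)$. Separately, the sources give $\theta\approx0.897$ and $\theta\approx0.781$. Together they cover the target disc and give $\theta=1$.

## 7 Further Discussion

### 7.1 The Role of Overlap

Proposition 4.1 includes almost all targets that are narrower than a source, for which $p_{\mathcal T}/p_1$ is bounded. Without noise, importance weighting would estimate $P_{\mathcal T}(y=1)$ for these targets at the parametric rate. With any positive noise level, no polynomial rate is possible.

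### 7.2 Limitations

Our upper bounds assume that the unlabeled model is known, and the estimator is not computationally efficient. We do not determine the best exponent in Proposition 4.2. For $d\ge2$ and $k^d\le M<k^d+d$, we prove failure on an open set of sources, not on all of them. The nonlinear lower bounds use the separation in (i), and the affine formula uses diagonal content posteriors.

## 8 Conclusion

Under noisy LCS, transferring the invariant mechanism is a problem of analytic continuation. For nondegenerate polynomial content mixing, the sources must resolve the complex fibers of the mixing map, and the generic threshold is $k^d+d$. For affine mixing with diagonal posteriors, the exact exponent is given by a relative extremal function.

## Appendix

Constants $c,C>0$ may depend on the model and may change between lines.

### A.1 The Proof of Proposition 5.1

**Step I: the lower bound.** Let $|\psi|\le1$ and $\|\psi\|_{\mathcal S}\le N^{-1/2}$, and put $\phi_\pm=\frac12\pm\frac14\psi$. Their regression functions lie in $[\frac14,\frac34]$. The Kullback–Leibler divergence between the two data laws is therefore at most $\frac43N\sum_u\|\psi\|_u^2\le\frac43M$. The target predictors are $\frac12\|\psi\|_{\mathcal T}$ apart, and the target label frequencies are $\frac12|\int\psi p_{\mathcal T}|$ apart. Le Cam's two-point bound shows that each minimax risk is at least a constant times the corresponding squared separation.

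**Step II: the net.** Put $G_u\psi=\pi_uA_u\psi=E_u[\psi(z)\kappa(\cdot-\mathbf F(z,s))]$. For $|\psi|\le1$,

$$
\|\psi\|_u^2\le\|G_u\psi\|_{L^1}.
\tag{4}
$$

Choose $R=(\log N)^C$ with $P_u(|\mathbf F|>R)\le1/N$. A $J$-th derivative of $\kappa$ in a unit direction has $L^1$ norm at most $\sqrt{J!}$. For $|a|\le R$, the Taylor expansion of $a\mapsto\kappa(\cdot-a)$ to degree $J-1$ thus has $L^1$ error at most $R^J/\sqrt{J!}$. This is at most $1/N$ for $J=\lceil10(R^2+\log N)\rceil$.

Hence all tuples $(G_u\phi)_{u\le M}$ lie within $2M/N$ of a bounded subset of a space of dimension at most $MJ^\ell$. A volume bound and (4) give a set $\Phi$ of mechanisms with $\log|\Phi|\le(\log N)^C$ and $\min_{\phi'\in\Phi}\|\phi'-\phi\|_{\mathcal S}^2\le C/N$ for every $\phi$.

**Step III: the upper bound.** Group the data into $N$ independent $M$-tuples. The excess loss of $\phi'$ on a tuple is bounded and has mean $\sum_u\|\phi'-\phi\|_u^2$. Its variance is at most $4M$ times its mean. Bernstein's inequality and a union bound over $\Phi$ give

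$$
E\|\hat\phi-\phi\|_{\mathcal S}^2\le(\log N)^C/N.
$$

Scaling shows that $\Omega(a\delta)\le a\Omega(\delta)$ for $a\ge1$. The risk bound follows from

$$
\|\hat\phi-\phi\|_{\mathcal T}\le\Omega(\|\hat\phi-\phi\|_{\mathcal S})\le\bigl(1+\sqrt N\|\hat\phi-\phi\|_{\mathcal S}\bigr)\Omega(N^{-1/2}).
$$

For consistency, it suffices to show that $\Omega(\delta)\to0$. Let $|\psi_j|\le1$ and $\|\psi_j\|_{\mathcal S}\to0$, and pass to a weak-* limit $\psi$. Then $A_u\psi_j\to A_u\psi$ pointwise and boundedly, so $G_1\psi=0$. Gaussian convolution and $\mathbf F$ are injective, so $\psi=0$ almost everywhere. Thus $\|\psi_j\|_{\mathcal T}\to0$. ∎

### A.2 The Proof of Proposition 4.1

Under (i), the style part of $x$ is independent of the content part and the label. We discard it here and in A.3, so that $x=F(z)+\boldsymbol\varepsilon\in\mathbb R^d$. Each $p_u$ is a multiple of

$$
w_\eta=e^{\eta\cdot\mathbf T},\qquad
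\mathbf T(z)=(z_1,\dots,z_d,-z_1^2,\dots,-z_d^2),\qquad
\eta=(b,a)\in\mathbb R^d\times(0,\infty)^d,
$$

for some $\eta=\eta_u$. Under (ii), put $D=k^d$ and $t(x)=(1+|x|^2)^{1/k}$. We begin with two lemmas.

**Lemma A.1.** *Under (ii), there are monomials $e_1=1,e_2,\dots,e_D$ and commuting $D\times D$ polynomial matrices $Z_1(x),\dots,Z_d(x)$ with the following properties. For entire $w$, let $[w](x)$ be the first column of $w(Z(x))$. Then $[e_j]$ is the $j$-th standard basis vector, and for entire $g$,*

$$
w(z)=\sum_j[w]_j(F(z))\,e_j(z),\qquad [(g\circ F)w]=g\,[w].
\tag{5}
$$

*Moreover, $\|w_\eta(Z(x))^{\pm1}\|\le e^{Ct(x)}$, uniformly for $\eta$ in bounded subsets of $\mathbb C^{2d}$.*

*Proof.* The components of $F_k$ form a homogeneous system of parameters. Hence $\mathbb C[z]$ is a free graded $\mathbb C[F_k]$-module of rank $D$, with a monomial basis $e_j$. By induction on the degree and comparison of leading forms, every polynomial $w$ is uniquely $\sum_j([w]_j\circ F)e_j$, with $k\deg[w]_j+\deg e_j\le\deg w$.

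Let $Z_i$ represent multiplication by $z_i$ in this basis. Then (5) holds for polynomials, and extends to entire functions by locally uniform convergence.

The $(l,j)$ entry of $Z_i$ has degree at most $(1+\deg e_j-\deg e_l)/k$. With $\Theta=\operatorname{diag}(t(x)^{\deg e_j/2})$, this gives

$$
\|\Theta Z_i(x)\Theta^{-1}\|\le C\,t(x)^{1/2}.
\tag{6}
$$

The last claim follows because $\eta\cdot\mathbf T$ is quadratic. ∎

An *obstruction* is a nonzero linear functional $\Lambda$ on entire functions such that:

- $|\Lambda w|\le C\sup_{|z|_\infty\le\rho}|w(z)|$ for some $\rho\ge1$;
- $\Lambda(p_u\cdot g\circ F)=0$ for every source $u$ and every entire $g$.

Define $\Omega_0$ like $\Omega$, with $|\int\psi p_{\mathcal T}|$ in place of $\|\psi\|_{\mathcal T}$. Then $\Omega_0\le\Omega\le1$.

**Lemma A.2.** *If an obstruction exists, then $\Omega_0(\delta)=\delta^{o(1)}$ for almost every target.*

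*Proof.* For fixed $a$, the function $b\mapsto\Lambda w_{(b,a)}$ is entire. If it vanished identically, differentiation would show that $\Lambda$ annihilates all polynomial multiples of $w_{(0,a)}$. These are dense among entire functions. So $\Lambda p_{\mathcal T}\ne0$ for almost every target. Fix such a target.

Suppose that $\Omega_0(\delta)\le\delta^\vartheta$ for some $\vartheta\in(0,1]$ and arbitrarily small $\delta$. For each such $\delta$, we claim that

$$
p_{\mathcal T}=h+\sum_up_u\cdot(\kappa*g_u)\circ F,\qquad
\|h\|_{L^1}\le2\delta^\vartheta,\qquad
\sum_u\|g_u\|_{L^2(\pi_u)}\le2/\delta .
$$

The functions of this form make up a convex subset of $L^1$ with nonempty interior. If it omitted $p_{\mathcal T}$, Hahn–Banach would give $\psi$ with $\|\psi\|_\infty=1$ and

$$
\int\psi p_{\mathcal T}\ge2\delta^\vartheta+2\|\psi\|_{\mathcal S}/\delta .
$$

Here we used $\int\psi p_u\,(\kappa*g)\circ F=\int(A_u\psi)g\pi_u$. The left side is at most $1$, so $\|\psi\|_{\mathcal S}\le\delta$. It is then at most $\delta^\vartheta$, a contradiction. This proves the claim.

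Since $\pi_u(x)\ge ce^{-(|x|+C)^2/2}$, the integral $\int|\kappa(x-\xi)|^2\pi_u(x)^{-1}dx$ is locally bounded in $\xi\in\mathbb C^d$. By Cauchy–Schwarz, $\kappa*g_u$ and $h$ are entire, with $|h|\le C_R/\delta$ on $|z|_\infty\le R$. Also $\Lambda h=\Lambda p_{\mathcal T}$.

Let $h_m$ be the Taylor polynomial of $h$ of degree $m\ge1$. For $R\ge2\rho$, we have $|h-h_m|\le C_R\delta^{-1}(\rho/R)^m$ on $|z|_\infty\le\rho$. Expansion in Legendre polynomials gives $B=B(\rho,d)\ge2$ such that

$$
\sup_{|z|_\infty\le\rho}|h_m|\le B^m\|h_m\|_{L^1([-1,1]^d)}.
$$

Consequently,

$$
|\Lambda p_{\mathcal T}|\le CB^m\bigl(\delta^\vartheta+C_R\delta^{-1}(\rho/R)^m\bigr).
$$

Take $R=\rho B^{4/\vartheta}$ and $m=\lceil\vartheta\log(1/\delta)/(2\log B)\rceil$. The right side is $O(\delta^{\vartheta/2})$, contradicting $\Lambda p_{\mathcal T}\ne0$. ∎

By Step I of A.1, it remains to construct an obstruction in each case.

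**Step I: case (a).** Take distinct points $z^1,\dots,z^{M+1}$ in one fiber. There is $\lambda\ne0$ with $\sum_j\lambda_jp_u(z^j)=0$ for all sources. Then $\Lambda w=\sum_j\lambda_jw(z^j)$ is an obstruction. The two stated instances follow from the theorems of Bézout and Picard.

**Step II: case (b).** Here $k$ is odd, because $F$ is bijective. Let $\Delta=\det([w_{\eta_1}],\dots,[w_{\eta_k}])$. If $\Delta(x_0)=0$, a left null vector $\lambda$ gives the obstruction $\Lambda w=\lambda^\top[w](x_0)$.

Suppose instead that $\Delta$ has no zero. The sources are then distinct. Since $\Delta$ has order at most $2/k<1$, it is constant. By (5), the determinant $\det(w_{\eta_u}(z^j))$ over the roots $z^j$ of $F(z)=x$ has polynomial growth in $x$.

Along a ray to infinity, $z^j=R\,e^{\mathrm i(\vartheta+2\pi j/k)}+O(1)$. For generic $\vartheta$, we have $\operatorname{Re}(z^j)^2=\alpha_jR^2+O(R)$ and $\operatorname{Re}z^j=\beta_jR+O(1)$, with distinct $\alpha_j$ and distinct $\beta_j$. The term of the determinant indexed by a permutation $\sigma$ has log-modulus

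$$
-\sum_ua_u\operatorname{Re}\bigl((z^{\sigma(u)})^2\bigr)+\sum_ub_u\operatorname{Re}z^{\sigma(u)} .
$$

By the rearrangement inequality, the minimizers of $\sum_ua_u\alpha_{\sigma(u)}$ differ only by permuting sources with equal $a_u$. Their first sums therefore agree exactly. Such sources have distinct $b_u$, so exactly one minimizer maximizes $\sum_ub_u\beta_{\sigma(u)}$. Its log-modulus exceeds every other by at least $cR$.

The average log-modulus is constant, because $\sum_jz^j$ and $\sum_j(z^j)^2$ do not depend on $x$ when $k\ge3$. So the determinant grows exponentially in $R$, a contradiction.

**Step III: case (c).** Deleting sources preserves an obstruction, so let $M=D+d-1$.

Choose $y\in\mathbb R^d$ with nonzero coordinates such that $F_k(y)$ is a regular value of $F_k$ on $\mathbb C^d$. We have $R^{-k}F(R\,\cdot)\to F_k$. For large $R$, the real point $x_0=R^kF_k(y)$ thus has $D$ nondegenerate preimages. One of them is $R(e^{2\pi\mathrm i/k}y+o(1))$, which has no real coordinate.

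Among the preimages with no real coordinate, let $z^1$ maximize $|\operatorname{Im}z|$. Put $z^2=\overline{z^1}$ and call the others $z^3,\dots,z^D$. They extend to holomorphic branches $z^j(x)$ near $x_0$.

Let $S$ be the set of admissible $\eta$ with $\eta\cdot\operatorname{Im}\mathbf T(z^1)\in\pi\mathbb Z$. It is a semigroup, and it generates the subgroup of $\mathbb R^{2d}$ defined by the same condition. The functions $\chi_j(\eta)=w_\eta(z^j)$ are characters of $S$, with $\chi_1=\chi_2$.

There is no other coincidence among them. If $\chi_i=\chi_j$ with $i\ne j$, then

$$
\mathbf T(z^i)-\mathbf T(z^j)=l\,(\mathbf T(z^1)-\mathbf T(z^2))
$$

for an integer $l\ne0$. Dividing the quadratic coordinates by the linear ones gives $z^i+z^j=z^1+z^2$. Hence $z^i=\operatorname{Re}z^1+\mathrm i\,l\operatorname{Im}z^1$, and maximality forces $l=\pm1$.

Now consider

$$
h_\eta(x,\lambda)=w_\eta(z^1(x))+\sum_{j\ge2}\lambda_jw_\eta(z^j(x)),\qquad (x,\lambda)\in\mathbb C^d\times\mathbb C^{D-1}.
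$$

For all $\eta\in S$, it vanishes at $x=x_0$, $\lambda=(-1,0,\dots,0)$. Its derivative there in a direction $(\dot x,\dot\lambda)$ is

$$
\dot h(\eta)=(\eta\cdot\xi)\chi_2(\eta)+\sum_{j\ge2}\dot\lambda_j\chi_j(\eta),
$$

where $\xi$ is the derivative of $\mathbf T(z^1(x))-\mathbf T(z^2(x))$.

Suppose that $\dot h=0$ on $S$. For $\eta'\in S$, the function $\dot h(\cdot+\eta')-\chi_2(\eta')\dot h$ is a linear combination of $\chi_2,\dots,\chi_D$. Its coefficient of $\chi_2$ is $(\eta'\cdot\xi)\chi_2(\eta')$. Distinct characters are linearly independent and $S$ spans $\mathbb R^{2d}$, so $\xi=0$, and then $\dot\lambda=0$.

The equation $\xi=0$ says that $\dot z^1_i=\dot z^2_i$ and $z^1_i\dot z^1_i=z^2_i\dot z^2_i$ for all $i$. As $z_i^1\ne z_i^2$, we get $\dot z^1=0$ and hence $\dot x=0$.

We can therefore pick $\eta_1,\dots,\eta_M\in S$ for which the $M$ differentials are independent. By the implicit function theorem, the equations $h_{\eta_u}(x,\lambda)=0$ remain solvable for all nearby source parameters. Each solution gives an obstruction as in Step I. ∎

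### A.3 The Proof of Proposition 4.2

**Lemma A.3.** *Let $P\ne0$ be a complex polynomial in $n$ variables of degree at most $J$, where $J\ge1$. Within a fixed real cube, the points at sup-distance at most $\epsilon$ from a complex zero of $P$ have measure at most $CJ^{n+2}\epsilon$.*

*Proof.* Put $K=1/(2n\epsilon)$. If $\deg Q\le J$ and $|\partial_iQ(b)|>K|Q(b)|$, then $b_i$ lies within $J/K$ of a root of $Q$ on the $i$-th coordinate line through $b$. So this set meets each such line in length at most $2J^2/K$.

Remove these sets for all $i$ and all $Q=\partial^\alpha P$, together with the real zeros of $P$. The removed measure is at most $CJ^{n+2}\epsilon$. At any remaining point, $|\partial^\alpha P(b)|\le K^{|\alpha|}|P(b)|$ for all $\alpha$. For $|h|_\infty\le\epsilon$, Taylor's formula gives $|P(b+h)-P(b)|\le(e^{1/2}-1)|P(b)|<|P(b)|$. ∎

**Step I: generic sources span every fiber quantitatively.** Fix the $a_u$, and put $h_u(x,\lambda,b_u)=\lambda^\top[w_{(b_u,a_u)}](x)$. We show that for almost every $b=(b_1,\dots,b_M)\in\mathbb R^{Md}$ there is $C$ with

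$$
\max_u|h_u(x,\lambda,b_u)|\ge e^{-Ct(x)}\qquad\text{for all }x\in\mathbb C^d,\ |\lambda|_\infty=1 .
\tag{7}
$$

We may restrict $b$ to a cube and assume that a fixed coordinate $\lambda_j$ equals $1$. Let $n$ be a large integer, and consider $x$ with $t(x)\le n$. Put $q=\max_l\deg e_l$.

If $e_l=z^\alpha$, then $\partial_{b_u}^\alpha h_u$ is the $l$-th entry of $\lambda^\top w_{(b_u,a_u)}(Z(x))$. By Lemma A.1, for complex $b_u$ within distance $1$ of the cube,

$$
|h_u|\le e^{C_0n},\qquad \max_{|\alpha|\le q}|\partial^\alpha_{b_u}h_u|\ge e^{-C_0n}.
\tag{8}
$$

Put $C_1=C_0+1$ and $B=6C_1+3q+1$. By (6), truncating the exponential series after $O(n)$ terms gives a polynomial $\tilde h_u(x,\lambda,b_u)$ of degree $O(n)$ with $|\tilde h_u-h_u|\le e^{-Bn}$ on this region. It satisfies the first bound in (8) with $C_1$ in place of $C_0$. By Cauchy's estimates, it also satisfies the second, with $C_1$, on the real cube.

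Call $b$ *$n$-bad* if some such $(x,\lambda)$ has $|h_u|\le e^{-Bn}$ for all $u$. We claim that each $\tilde h_u(x,\lambda,\cdot)$ then has a complex zero within sup-distance $\rho=e^{-n}$ of $b_u$.

Otherwise $V=C_1n-\log|\tilde h_u|$ is nonnegative and pluriharmonic on that polydisc. Cauchy's estimates give a point $b'$ within $\rho/2$ of $b_u$ where $|\tilde h_u|\ge e^{-C_1n}(\rho/2)^q/q!$. Harnack's inequality on the complex line through $b_u$ and $b'$ yields

$$
Bn-\log2\le V(b_u)\le3V(b')\le(6C_1+3q)n+O(1).
$$

This is false for large $n$, which proves the claim.

So every $n$-bad $b$ is within $e^{-n}$ of the projection to $\mathbb C^{Md}$ of

$$
I=\{(x,\lambda,b'):\ \lambda_j=1,\ \ \tilde h_u(x,\lambda,b'_u)=0\text{ and }\tilde h_u(x,\lambda,\cdot)\not\equiv0\text{ for all }u\}.
$$

The fibers of $I$ over $(x,\lambda)$ have dimension at most $M(d-1)$. Hence

$$
\dim I\le d+D-1+M(d-1)<Md.
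$$

The set $I$ is Zariski open in the common zero set of the $\tilde h_u$ on $\{\lambda_j=1\}$. Its closure is therefore a union of components of that zero set.

We use three standard degree bounds (Heintz, 1983). The degrees of the components of a common zero set sum to at most the product of the degrees of the equations. Linear projection does not increase degree. A proper subvariety of degree $J$ lies in a hypersurface of degree at most $J$.

The projection of $I$ thus lies in a hypersurface of degree $O(n^M)$. By Lemma A.3, the $n$-bad set has measure at most $n^Ce^{-n}$. By Borel–Cantelli, almost every $b$ is not $n$-bad for any $n\ge n_0(b)$. Taking $n=\max(n_0,\lceil t(x)\rceil)$ proves (7).

**Step II: entire importance weights.** Let $\mathcal A$ be the ring of entire functions on $\mathbb C^d$ bounded by $e^{Ct(x)}$ for some $C$. Hörmander's theorem (1967, Theorem 1), for the plurisubharmonic weight $t$, states that $f_1,\dots,f_m\in\mathcal A$ generate $\mathcal A$ as an ideal if and only if $\sum_j|f_j|\ge e^{-Ct}$ for some $C$.

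The matrix $W=([p_1],\dots,[p_M])$ has entries in $\mathcal A$. By (7) and the Cauchy–Binet formula, its $D\times D$ minors satisfy Hörmander's condition. By Cramer's rule, each minor times $[p_{\mathcal T}]$ is an $\mathcal A$-combination of the columns of $W$. Hence $[p_{\mathcal T}]=\sum_uc_u[p_u]$ with $c_u\in\mathcal A$. Now (5) gives (2), for every target.

**Step III: the rate.** Let $|\psi|\le1$ and $\|\psi\|_{\mathcal S}\le e^{-L}$. Put $\Psi_u(\xi)=\int\psi p_ue^{\mathrm i\xi\cdot F}$. Then $|\Psi_u|\le1$ and

$$
e^{-|\xi|^2/2}\Psi_u(\xi)=E_u[A_u\psi(x)e^{\mathrm i\xi\cdot x}].
$$

So $|\Psi_u(\xi)|\le e^{-L/2}$ for $|\xi|\le\sqrt L$.

Let $\mathcal B$ be the real ball of radius $(\epsilon L)^{k/2}$, and put $\chi=\kappa*1_{\mathcal B}$. The constants below do not depend on $\epsilon$. Gaussian tails give

$$
\int p_{\mathcal T}\,(1-\chi\circ F)=P_{\mathcal T}(x\notin\mathcal B)\le Ce^{-c\epsilon L}.
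$$

Since $|\chi(x+\mathrm iy)|\le e^{|y|^2/2}\chi(x)$ and $c_u\in\mathcal A$,

$$
\int|(c_u\chi)(x+\mathrm iy)|\,dx\le Ce^{C\epsilon L+|y|^2}.
$$

Shifting the contour gives $|\widehat{c_u\chi}(\xi)|\le Ce^{C\epsilon L-|\xi|^2/4}$. By (2) and Fourier inversion,

$$
\tilde\Psi(\xi):=\int\psi p_{\mathcal T}\,(\chi\circ F)\,e^{\mathrm i\xi\cdot F}
=(2\pi)^{-d}\sum_u\int\widehat{c_u\chi}(\xi')\,\Psi_u(\xi+\xi')\,d\xi' .
$$

Splitting at $|\xi'|=\sqrt L/2$ shows that $|\tilde\Psi(\xi)|\le Ce^{C\epsilon L-L/32}$ for $|\xi|\le\sqrt L/2$. Elsewhere, $|\tilde\Psi|\le1$.

The function $\tilde G=G_{\mathcal T}(\psi\cdot\chi\circ F)$ has Fourier transform $e^{-|\xi|^2/2}\tilde\Psi(-\xi)$. Thus $\sup|\tilde G|\le Ce^{C\epsilon L-L/32}$. By (4),

$$
\|\psi\|_{\mathcal T}^2\le2P_{\mathcal T}(x\notin\mathcal B)+\operatorname{vol}(\mathcal B)\sup|\tilde G|
\le Ce^{-c\epsilon L}+Ce^{C\epsilon L-L/32}.
$$

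A small fixed $\epsilon$ gives $\Omega(\delta)\le C\delta^{\theta'}$ with $\theta'>0$. Proposition 5.1 completes the proof, for any $0<\theta<\theta'$. ∎

### A.4 The Proof of Proposition 4.3

For $b\in\mathbb C^d$ and $\tau\in\mathbb H^d$, put

$$
\gamma_\tau(z)=\prod_i(2\pi\tau_i)^{-1/2}e^{-z_i^2/(2\tau_i)},\qquad
H\psi(b,\tau)=\int\psi(z)\gamma_\tau(z-b)\,dz .
$$

The function $H\psi$ is holomorphic and is bounded by $C\|\psi\|_\infty$ on each compact set. It satisfies the heat equations $\partial_{b_i}^2H\psi=2\partial_{\tau_i}H\psi$. An *enlargement* of a polydisc is a concentric polydisc with strictly larger radii that is relatively compact in $\mathbb H^d$.

**Lemma A.4.** *For each compact $K\subset\mathbb C^d\times\mathbb D_u$ and each enlargement $\mathbb D'$ of $\mathbb D_u$,*

$$
c\sup_K|H\psi|\ \le\ \|\psi\|_u\ \le\ C\max_{e\in\{0,1\}^d}\ \sup_{\tau\in\mathbb D'}|\partial_b^eH\psi(0,\tau)| .
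$$

*Proof.* Drop the index $u$, and put $\sigma=v-r$ and $m=H\psi(\cdot,\sigma)$. The posterior mean has law $\mathcal N(\mu,\operatorname{diag}r)$, so

$$
\|\psi\|_u^2=\int|m(y)|^2\gamma_r(y-\mu)\,dy.
$$

For $\tau\in\mathbb D_u$, we have $H\psi(b,\tau)=\int m(y)\gamma_{\tau-\sigma}(y-b)\,dy$. The condition $|\tau_i-v_i|<r_i$ is equivalent to $\operatorname{Re}\frac1{\tau_i-\sigma_i}>\frac1{2r_i}$. Hence $\int|\gamma_{\tau-\sigma}(y-b)|^2\gamma_r(y-\mu)^{-1}dy$ is bounded on $K$. Cauchy–Schwarz gives the first inequality.

For the second, the Hermite expansion of $m$ gives

$$
\|\psi\|_u^2=\sum_\alpha\frac{r^\alpha}{\alpha!}\,|\partial_b^\alpha H\psi(\mu,v)|^2 .
\tag{9}
$$

Let $B$ be the maximum in the statement, and choose radii $\rho_i$ strictly between those of $\mathbb D_u$ and $\mathbb D'$. On the polydisc with radii $\rho$, the heat equations and Cauchy's estimates give $|\partial_b^{2\beta+e}H\psi(0,\tau)|\le C^{|\beta|}\beta!\,B$. Summing the Taylor series in $b$ gives $|\partial_b^eH\psi(\mu,\tau)|\le CB$ there. A second application of Cauchy's estimates gives

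$$
|\partial_b^{2\beta+e}H\psi(\mu,v)|\le C\,2^{|\beta|}\beta!\,\rho^{-\beta}B .
$$

Since $4^jj!^2/(2j)!\le2j+1$ and $r_i<\rho_i$, the series (9) is at most $CB^2$. ∎

Because $E$ is open, the upper regularization of $U$ is admissible in the definition of $U$. So $U$ is plurisubharmonic. We have $U\ge-1$, and $U<0$ by the maximum principle. Hence $\theta\in(0,1]$. The supremum of $U$ over concentric polydiscs is convex in the logarithms of the radii, and therefore continuous in the radii.

**Step I: the upper bound.** Let $|\psi_j|\le1$ and $\|\psi_j\|_{\mathcal S}\le e^{-L_j}$, with $L_j\to\infty$. The functions

$$
V_j=\max\Bigl\{-1,\ L_j^{-1}\max_e\log|\partial_b^eH\psi_j(0,\cdot)|\Bigr\}
$$

are plurisubharmonic and locally uniformly bounded. Their upper limit is at most $0$ everywhere. By Lemma A.4 and Cauchy's estimates in $b$, it is at most $-1$ on $E$. Its upper regularization is therefore at most $U$.

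Fix $\epsilon>0$ and an enlargement of $\mathbb D_{\mathcal T}$ on which $U\le-\theta+\epsilon$. By Hartogs' lemma, $V_j\le-\theta+2\epsilon$ on a smaller enlargement for all large $j$. Lemma A.4 gives $\|\psi_j\|_{\mathcal T}\le Ce^{-(\theta-2\epsilon)L_j}$. Thus $\Omega(\delta)\le\delta^{\theta-o(1)}$.

**Step II: the lower bound.** Fix $\tau^*\in\mathbb D_{\mathcal T}$ and $\epsilon\in(0,1)$. For each source, choose successive enlargements $\mathbb D'_u\subset\mathbb D''_u$ on which $U\le-1+\epsilon$. Identify $\mathbb H^d$ with the unit polydisc by $\zeta_i=(\tau_i-1)/(\tau_i+1)$.

We use the Ohsawa–Takegoshi theorem at a point, as in Demailly (1992). It states that, for plurisubharmonic $V$ on the unit polydisc with $V(\zeta^*)>-\infty$, there is a holomorphic $g$ with $g(\zeta^*)=e^{V(\zeta^*)}$ and $\int|g|^2e^{-2V}\le C_d$.

Apply this with $V=LU$. Since $\int|g|^2\le C_d$, the Taylor coefficients satisfy $|g_\beta|\le C\prod_i(\beta_i+1)^{1/2}$. The mean value inequality gives $|g|\le Ce^{-(1-\epsilon)L}$ on each $\mathbb D'_u$. For a large constant $A$, truncating at degree $AL$ changes $g$ by at most $e^{-2L}$ on these sets and at $\tau^*$.

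Let $\mathsf H_j$ be the Hermite polynomials with generating function $e^{2zw-w^2}$, and put

$$
f_j(z)=\frac{j!}{(2j)!}\,\mathsf H_{2j}(z)\,e^{-z^2/2}.
$$

Integrating the generating function gives $\int f_j\gamma_\tau=(1+\tau)^{-1/2}\zeta^j$ in one dimension. Cramér's inequality $|\mathsf H_j(z)|e^{-z^2/2}\le C\sqrt{2^jj!}$ gives $|f_j|\le C\sqrt{2j+1}$. Define

$$
\psi(z)=\sum_{|\beta|\le AL}g_\beta\prod_if_{\beta_i}(z_i).
$$

Then $H\psi(0,\tau)$ is the truncated $g$ times $\prod_i(1+\tau_i)^{-1/2}$. As $\psi$ is even in each variable, $\partial_b^eH\psi(0,\cdot)=0$ for $e\ne0$. For large $L$, Lemma A.4 and the coefficient bounds yield

$$
\|\psi\|_\infty\le L^C,\qquad
\|\psi\|_{\mathcal S}\le Ce^{-(1-\epsilon)L},\qquad
\|\psi\|_{\mathcal T}\ge ce^{LU(\tau^*)} .
$$

Divide by $L^C$ and take the real or the imaginary part. This gives $\Omega(\delta)\ge\delta^{-U(\tau^*)/(1-\epsilon)+o(1)}$. Letting $\epsilon\to0$ and optimizing over $\tau^*$, we obtain $\Omega(\delta)=\delta^{\theta+o(1)}$. Proposition 5.1 gives the rate.

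**Step III: the special cases.** For one source, the coordinates $(\tau_i-m_i)/(\tau_i+m_i)$ send $\mathbb D_1$ to the centered polydisc with radii $\rho_i=\varrho_i(v_{1,i}+r_{1,i})$. The function

$$
\max\Bigl\{-1,\ \max_i\frac{\log\varrho_i(\tau_i)}{|\log\rho_i|}\Bigr\}
$$

is admissible in the definition of $U$. It equals $U$, because convexity in the log-radii bounds every admissible function by $-a$ on the polydisc with radii $\rho_i^a$, for $0<a\le1$. Each target disc is mapped to a disc centered on the real axis, so $\varrho_i$ is largest at a real endpoint. This proves (3).

For $d=1$, the function $-U$ solves the Dirichlet problem on $\mathbb H\setminus\overline E$, with value $1$ on $\partial\overline E$ and $0$ on the imaginary axis. It is therefore the stated hitting probability. The source discs are centered on the real axis, so $\mathbb H\setminus\overline E$ is connected. By the maximum principle, $-U<1$ there. This proves (b). ∎
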